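# Exact Softmax Attention Keeps the Rectangular Matrix-Multiplication Exponent When Every Smooth Binary Gate Is Allowed

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact softmax attention is known to cost as much as its query–key product in circuits built from arithmetic, exp and ln. Could other primitives make it cheaper? We prove that no twice continuously differentiable gates of fan-in two can lower the exponent. Take $N$ queries and keys of width $\lceil N^a\rceil$ and values of width $\lceil N^b\rceil$, with fixed $0<a\le1$ and $0\le b\le1$. With all such gates available, exact attention on any nonempty open set has circuit size $N^{\omega(1,\max\{a,b\},1)+o(1)}$. The same holds when exp is replaced by any analytic kernel whose derivative is not algebraic, such as sigmoid or GELU. For $b\ge a$, this exponent also governs the number of wires when gates are merely locally Lipschitz and have unbounded fan-in. The proof rests on an independence theorem for kernel values and uses only two derivatives of the circuit at one point. We also show that the known exp/log gate count for rational scores drops by a factor of at most $\kappa+1$ with locally Lipschitz gates of fan-in $\kappa$, and that this factor is optimal.

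## 1 Introduction

An attention head (Vaswani et al., 2017) is usually evaluated with two matrix products. The first produces the query–key scores, and the second applies the resulting weights to the values. Anonymous (2027) proved that the cost of the first product is unavoidable, even with one value channel, in extended arithmetic circuits (eACs). These have the gates $+,-,\times,/,\exp,\ln$.

That proof applies Ax's theorem on exponentials (Ax, 1971) to find the score differences in the span of the circuit's exponential inputs and logarithm outputs. It therefore depends on both the gates and the kernel. It does not cover a circuit that calls the error function or a special function designed for attention, nor a head with sigmoid weights (Ramapuram et al., 2025). Extra gates can help: we give an example in which they asymptotically halve the optimal number of non-arithmetic operations. *Is the rectangular exponent a property of attention, or of the gates used to compute it?*

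We show that the exponent survives when every $C^2$ function of two variables is a unit-cost gate. It also survives a wide range of changes to the kernel, and it applies to both products.

Let $Q\in\mathbb R^{n\times d}$ and $K\in\mathbb R^{m\times d}$ have rows $q_i$ and $k_j$, and let $V\in\mathbb R^{m\times h}$. A *kernel* is a real-analytic function $\phi$ on an open interval $\mathcal I$. Define

$$\mathcal A^\phi(Q,K,V)=PV,\qquad P_{ij}=\frac{\phi(s_{ij})}{Z_i},\qquad s_{ij}=\langle q_i,k_j\rangle. \tag{1}$$

Here $Z_i=\sum_j\phi(s_{ij})$ for *normalized* attention and $Z_i=1$ for *unnormalized* attention. Statements about $\mathcal A^\phi$ cover both. Its domain is the set where all $s_{ij}\in\mathcal I$ and all $Z_i\ne0$. Softmax is the normalized case with $\phi=\exp$.

### 1.1 Our contributions

1. **Main result: the rectangular exponent for all smooth gates.** If $\phi'$ is not algebraic and $d,m\ge2$, every circuit of binary $C^2$ gates for (1) has size at least a constant times the tensor rank of the larger of the two products (Theorem 1). For the value product, locally Lipschitz gates of any fan-in are allowed when wires are counted (Theorem 2).

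2. **Technical core: independence for every transcendental kernel.** If $\psi$ is analytic and not algebraic and $d\ge2$, the $nm$ functions $\psi(\langle q_i,k_j\rangle)$ are algebraically independent over $\mathbb R(Q,K)$ (Theorem 7). No differential equation or addition law is assumed for $\psi$.

3. **Further consequence: the optimal constant for non-arithmetic gates.** Softmax with a rational score family $S$ needs exactly $\tau(S)$ exp/log gates, where $\tau$ is the score-difference dimension of Anonymous (2027). With locally Lipschitz gates of fan-in $\kappa$, we prove the lower bound $\tau(S)/(\kappa+1)$ and construct families that attain it asymptotically (Theorem 12).

### 1.2 Related work

Anonymous (2027) is the closest work. It builds on the eAC model and lower bounds of Saha et al. (2026), and its main theorem is the case of our Theorem 1 with softmax, $h=1$ and eAC gates. Lin & Myrisiotis (2026) transfer local eAC bounds to machines that branch on numerical values. Salishev et al. (2026) allow arbitrary unary gates and free affine maps, and prove an $N^2$ bound for circuits that must output every score. Conditional lower bounds for approximate attention (Alman & Song, 2023; Gupta et al., 2026) concern a different model and are incomparable with ours.

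Several tools come from earlier work. Bounding the number of parameters in a circuit by transcendence degree is classical (Winograd, 1970; Bürgisser et al., 1997, Chapter 5). Abelson (1980) used derivatives to bound communication between arbitrary smooth computations. The Hessian factorization in Lemma 5 is standard in automatic differentiation (Griewank & Walther, 2008). Lemma 6 turns a linear circuit into a bilinear algorithm with one product per wire, a step also used for Kronecker powers in *Depth-Size Tradeoffs for the Walsh-Hadamard Transform* (2026).

**Table 1:** Lower-bound exponents for one head with $d=\lceil N^a\rceil$ and $h=\lceil N^b\rceil$. Standard evaluation has exponent $\omega(1,\max\{a,b\},1)$.

| Result | Gates | Kernel | Exponent |
|---|---|---|---|
| Saha et al. (2026), $b=a$ | eAC | softmax | $\omega(1,a,a)$ |
| Anonymous (2027) | eAC | softmax | $\omega(1,a,1)$ |
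| **Theorem 1** | all $C^2$, fan-in two | $\phi'$ not algebraic | $\omega(1,\max\{a,b\},1)$ |
| **Theorem 2** (wires) | all locally Lipschitz, any fan-in | $\phi$ not algebraic | $\omega(1,b,1)$ |

## 2 Circuit Model and Total-Size Lower Bounds

### 2.1 Circuit model and preliminaries

A circuit is a directed acyclic graph whose sources are inputs or free real constants. Every other node is a gate. A gate of fan-in $\kappa$ applies a real function defined on an open subset of $\mathbb R^\kappa$. This function may vary from gate to gate and need not be computable. Outputs are designated nodes. The *size* is the number of gates, and the number of *wires* is the sum of their fan-ins.

A circuit *computes $f$ on $U$* if, throughout $U$, every gate is defined and the outputs equal $f$. In a *Lipschitz circuit*, all gates are locally Lipschitz. In a *smooth circuit*, all gates are $C^2$ and have fan-in at most two. Every eAC is a smooth circuit, and a smooth circuit of size $s$ is a Lipschitz circuit with at most $2s$ wires.

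A kernel $\psi$ is *algebraic* if $p(t,\psi(t))\equiv0$ for some nonzero real polynomial $p$, and *transcendental* otherwise. Derivatives of algebraic functions are algebraic, so $\phi$ is transcendental whenever $\phi'$ is. A nonzero algebraic function cannot decay faster than every power of $|t|$ as $t\to-\infty$. Hence exp, sigmoid, tanh, softplus, GELU and the soft-capped exponential $\exp(c\tanh(t/c))$ all have transcendental derivatives.

Let $\mathrm R(\langle n,m,h\rangle)$ be the real tensor rank of the product of an $n\times m$ matrix and an $m\times h$ matrix. It is symmetric, monotone and subadditive in each dimension, and it is at least $nm$. For fixed $c>0$,

$$\mathrm R(\langle N,\lceil N^c\rceil,N\rangle)=N^{\omega(1,c,1)+o(1)}. \tag{2}$$

Arithmetic circuits with this exponent exist for every ordering of the three dimensions (Bürgisser et al., 1997; see also Anonymous, 2027, Proposition 25).

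### 2.2 Total-size lower bounds

In both theorems, $n,h\ge1$ and $m\ge2$. We assume $d\ge2$, except that $d=1$ is also allowed for $\phi=\exp$. The set $U$ is any nonempty open subset of the domain of $\mathcal A^\phi$.

**Theorem 1** (Smooth gates). *If $\phi'$ is transcendental, every smooth circuit computing $\mathcal A^\phi$ on $U$ has size*

$$s\ \ge\ \tfrac1{140}\,\mathrm R(\langle n,\max\{d,h\},m\rangle).$$

**Theorem 2** (Lipschitz gates). *If $\phi$ is transcendental, every Lipschitz circuit computing $\mathcal A^\phi$ on $U$ has at least $\mathrm R(\langle n,m-1,h\rangle)$ wires.*

These bounds determine the exponent at polynomial widths.

**Corollary 3** (Exponent in both widths). *Fix $0<a\le1$ and $0\le b\le1$. Let $n=m=N$, $d=\lceil N^a\rceil$ and $h=\lceil N^b\rceil$, and choose any nonempty open subset of the domain for each $N$.*

1. *If $\phi'$ is transcendental, the minimum size of a smooth circuit for $\mathcal A^\phi$ on that set is $N^{\omega(1,\max\{a,b\},1)+o(1)}$.*
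2. *If $\phi$ is transcendental and $b\ge a$, the minimum number of wires in a Lipschitz circuit is $N^{\omega(1,b,1)+o(1)}$.*

### 2.3 Proof overview

Fix a generic input $x$, and let $F=\mathbb Q(x)$ be the field generated by its coordinates. At $x$, the derivatives of each gate are just real numbers. The circuit's Jacobian and Hessian therefore have small linear circuits, whatever the gates are.

The Jacobian with respect to $V$ is $P\otimes I_h$. The query–key block of the Hessian of the summed output is $W\otimes I_d$ for an explicit $n\times m$ matrix $W$, plus a second term. That term costs only $O(nm)$ if multiplications by elements of $F$ are free.

The independence theorem (Section 4) shows that $P$ and $W$ have nearly full transcendence degree over $F$. Derivations of the field of wire labels can then move their entries in nearly every direction while fixing $F$. By the Leibniz rule, this produces a bilinear algorithm for matrix multiplication with one product for each label outside $F$ (Sections 3 and 5).

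**Why ordinary perturbations fall short.** Varying $Q$ and $K$ moves $P$ in at most $(n+m)d$ directions. Field derivations supply at least $n(m-1)$ directions. They need not correspond to any change of the input, so they place no further demands on the gates.

## 3 Linear Circuits and the Matrix-Multiplication Tensor

A *linear circuit* is a directed acyclic multigraph with a real label on each wire, together with designated input sources and output sinks. It computes the matrix whose $(i,j)$ entry is the sum, over all paths from input $j$ to output $i$, of the product of the labels on the path.

**Definition 4** (Cost over a subfield). For a subfield $F\subseteq\mathbb R$ and a real matrix $M$, let $\mathsf L_F(M)$ be the least number of wires with labels outside $F$ in a linear circuit computing $M$.

Parallel composition, serial composition and reversal of all wires give

$$\mathsf L_F(M\pm M'),\ \mathsf L_F(MM')\le \mathsf L_F(M)+\mathsf L_F(M'),\qquad \mathsf L_F(M^\top)=\mathsf L_F(M). \tag{3}$$

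Also, $\mathsf L_F(M)$ is at most the number of entries of $M$ outside $F$. Matrices over $F$ thus cost nothing, and taking a submatrix cannot raise the cost. Since the entries of $M$ are polynomials in the labels,

$$\operatorname{trdeg}_F F(M)\le \mathsf L_F(M)\le\mathsf L_{\mathbb Q}(M), \tag{4}$$

where $F(M)$ is generated over $F$ by the entries of $M$.

**Lemma 5** (Derivatives of a circuit). *Let $U$ be open.*

1. *If a Lipschitz circuit with $w$ wires computes $f$ on $U$, then $\mathsf L_{\mathbb Q}(Df(x))\le w$ for almost every $x\in U$. For $C^1$ gates, this holds at every $x\in U$.*
2. *If $f$ is a sum of outputs of a smooth circuit of size $s$ on $U$, then $\mathsf L_{\mathbb Q}(\nabla^2f(x))\le8s$ for every $x\in U$.*

*Proof.* (1) Every node computes a locally Lipschitz function on $U$. By Rademacher's theorem, all nodes are differentiable at almost every $x$. Fix such an $x$ and a gate $u=g(u_1,\dots,u_\kappa)$. For any direction $\xi$ and small $t$,

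$$|u(x+t\xi)-u(x)|\le C\sum_l|u_l(x+t\xi)-u_l(x)|.$$

Hence $du(x)$ vanishes on the common kernel of the $du_l(x)$. It follows that $du(x)=\sum_l c_l\,du_l(x)$ for some real $c_l$. Label the incoming wires by these numbers, and join each output to a new sink by a wire labelled $1$. The result computes $Df(x)$. For $C^1$ gates, the chain rule supplies the labels at every point.

(2) For a gate $u=g(u_1,u_2)$, let $J_g$ have the gradients of its arguments as rows. Then

$$\nabla^2u=J_g^\top(\nabla^2g)J_g+\sum_l(\partial_lg)\,\nabla^2u_l,$$

and likewise for unary gates. Sources have zero Hessian. By induction, $\nabla^2f(x)=\sum_g\lambda_gJ_g^\top(\nabla^2g)J_g$ for some real $\lambda_g$. Write this as $J^\top\Lambda J$, where $J$ stacks the $J_g$ and $\Lambda$ is block diagonal with at most $4s$ nonzero entries. Part (1), with the gate arguments as outputs, gives $\mathsf L_{\mathbb Q}(J)\le2s$. Now (3) gives the bound $2s+4s+2s$. □

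We identify $W\otimes I_h$ with the map $Y\mapsto WY$ on matrices with $h$ columns. The next lemma recovers matrix multiplication from this map for a single fixed $W$.

**Lemma 6** (Tensor extraction). *Let $W\in\mathbb R^{n\times m}$ and $t=\operatorname{trdeg}_FF(W)$. Then*

$$\mathrm R(\langle n,m,h\rangle)\le\mathsf L_F(W\otimes I_h)+(nm-t)h.$$

*Proof.* Take an optimal linear circuit, and let $E$ be generated over $F$ by its labels. Then $E$ contains the entries of $W$. Choose a set $B$ of $t$ positions whose entries are algebraically independent over $F$, and extend these entries to a transcendence basis of $E/F$. In characteristic zero, partial derivatives with respect to a transcendence basis extend to $E$. So there are derivations $\delta_\beta:E\to E$, for $\beta\in B$, that vanish on $F$ and satisfy $\delta_\beta W_{\beta'}=\mathbf 1[\beta=\beta']$ for $\beta'\in B$.

For $X\in\mathbb R^{n\times m}$, put $\delta_X=\sum_{\beta\in B}X_\beta\delta_\beta$. This map $E\to\mathbb R$ obeys the Leibniz rule and depends linearly on $X$.

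Consider a wire $e$ with label $c_e$. Let $\ell_e(Y)$ be the linear form computed at its tail, and let $O_e\in\mathbb R^{n\times h}$ list the path sums from its head to the outputs. Applying $\delta_X$ to each path product gives

$$(\delta_XW)\,Y=\sum_e\delta_X(c_e)\,\ell_e(Y)\,O_e.$$

Each summand is a rank-one bilinear map of $(X,Y)$, and it vanishes if $c_e\in F$. The left side therefore has rank at most $\mathsf L_F(W\otimes I_h)$.

The matrix $X-\delta_XW$ is linear in $X$ and is zero on $B$. Thus $(X-\delta_XW)Y$ has rank at most $(nm-t)h$. The two maps add up to $XY$. □

It remains to show that the matrices arising from attention have large transcendence degree.

## 4 An Independence Theorem for Kernel Values

Let $x$ consist of the entries of $Q$ and $K$, possibly with further variables. Fix a nonempty open box on which all scores lie in $\mathcal I$. The analytic functions on this box form an integral domain, and we work in its fraction field.

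**Theorem 7** (Kernel independence). *Let $\psi$ be a transcendental kernel. If $d\ge2$, or if $d=1$ and $\psi=\exp$, then the $nm$ functions $\psi(s_{ij})$ are algebraically independent over $\mathbb R(x)$.*

We use two classical facts, proved in Appendix A. The first is a form of the separate-rationality theorem (Bochner & Martin, 1948, Chapter IX).

**Lemma 8** (Separate rationality). *Let $H$ be analytic on an open rectangle in $\mathbb R^2$. Suppose that on every horizontal and vertical segment, $H$ is a quotient of polynomials of degree at most $D$. Then $H$ is rational, and so is its restriction to every segment in the rectangle.*

**Lemma 9** (Exponentials of rational functions). *If $p_1,\dots,p_r\in\mathbb R(x)$ are $\mathbb Q$-linearly independent modulo constants, then $e^{p_1},\dots,e^{p_r}$ are algebraically independent over $\mathbb R(x)$.*

*Proof of Theorem 7.* For $d=1$, the scores are distinct monomials and Lemma 9 applies. Assume $d\ge2$.

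Fix a row $i$, and write $q=q_i$ and $s_j=s_{ij}$. Let $\mathcal M$ be the fraction field of the analytic functions that do not depend on $q$. The field $\mathcal M(q)$ contains $\mathbb R(x)$ and the kernel values of all other rows. Adjoining one row at a time, it suffices to show that $\psi(s_1),\dots,\psi(s_m)$ are algebraically independent over $\mathcal M(q)$.

**1. A shortest relation has invariant coefficients.** Suppose that

$$\sum_{e\in\mathcal E}c_e\prod_{j=1}^m\psi(s_j)^{e_j}=0,\qquad c_e\in\mathcal M(q)\setminus\{0\}, \tag{5}$$

where $\mathcal E$ is a nonempty set of exponent vectors of minimum size. Scale the relation so that one coefficient is $1$. Each monomial is nonzero, so $|\mathcal E|\ge2$. After renumbering the keys, $e_1$ is not constant on $\mathcal E$.

Consider the derivation

$$\xi=Q_{i2}\frac{\partial}{\partial K_{11}}-Q_{i1}\frac{\partial}{\partial K_{12}}.$$

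It annihilates every $s_j$ and maps $\mathcal M(q)$ into itself. Applying it to (5) removes the term with coefficient $1$. By minimality, $\xi c_e=0$ for every $e$.

Group (5) by the first exponent:

$$\sum_rC_r\,\psi(s_1)^r=0,\qquad C_r=\sum_{e:\,e_1=r}c_e\prod_{j\ge2}\psi(s_j)^{e_j}. \tag{6}$$

Each nonempty group is a proper subset of $\mathcal E$. Minimality therefore gives some $C_{r_0}\ne0$.

**2. The coefficients are rational in the first score.** Write each $c_e$ as a quotient of polynomials in $q$ whose coefficients are analytic in the other variables. Choose a point $x^\star$ at which these denominators, $C_{r_0}$ and $Q_{i2}$ are all nonzero. Freeze every coordinate at $x^\star$ except

$$t=Q_{i1},\qquad \mu=K_{11},\qquad K_{12}.$$

On this slice, the first score is $\sigma=\mu t+\nu$, where $\nu$ is an invertible affine function of $K_{12}$. In the coordinates $(t,\mu,\sigma)$, the derivation $\xi$ is $Q^\star_{i2}\,\partial/\partial\mu$. Hence, near $x^\star$ on the slice,

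$$c_e=H_e(t,\sigma)$$

for an analytic function $H_e$ of two variables.

Holding $\mu$ and $\nu$ fixed holds every original coordinate except $t$ fixed. Thus $H_e(t,\mu t+\nu)$ is rational in $t$, with degree bounded independently of $\mu$ and $\nu$. Choose distinct $\mu_1,\mu_2$ close to $\mu^\star$. The coordinates $(\sigma-\mu_1t,\ \sigma-\mu_2t)$ turn the lines with these two slopes into vertical and horizontal lines. Lemma 8 applies in a small rectangle around the base point. In particular, $H_e(t^\star,\sigma)$ is rational in $\sigma$.

**3. The kernel is algebraic.** Now fix $t=t^\star$ and $\mu=\mu^\star$, and vary $\sigma$. Only $k_1$ moves, so $s_2,\dots,s_m$ are constant. Every $C_r$ becomes a rational function of $\sigma$, and $C_{r_0}$ is nonzero at $\sigma^\star$. After clearing denominators, (6) is a nontrivial polynomial equation for $\psi(\sigma)$ near $\sigma^\star$. It holds on all of $\mathcal I$ by analyticity, contradicting the transcendence of $\psi$. □

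Independence of functions gives independence of their values at almost every point.

**Lemma 10** (Generic values). *Let $f_1,\dots,f_r$ be analytic on an open box and algebraically independent over $\mathbb R(x)$. Let $F_0\subset\mathbb R$ be a countable field. For almost every $x^\star$ in the box, the numbers $f_l(x^\star)$ are algebraically independent over $F_0(x^\star)$.*

*Proof.* A dependence at $x^\star$ gives a nonzero $p\in F_0[x,T_1,\dots,T_r]$ with $p(x^\star,f(x^\star))=0$. There are countably many such polynomials. For each one, $p(x,f(x))$ is a nonzero analytic function, so its zero set has measure zero. □

## 5 From Independence to the Total-Size Lower Bounds

Shrink $U$ to an open box. We treat the value product first, because its bound is needed for the query–key product.

*Proof of Theorem 2.* Let the circuit have $w$ wires. By Theorem 7 and Lemmas 5 and 10, there is an $x\in U$ such that, for $F=\mathbb Q(x)$, the numbers $\phi(s_{ij})$ are algebraically independent over $F$ and $\mathsf L_F(D\mathcal A^\phi(x))\le w$.

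Let $P'$ consist of the first $m-1$ columns of $P$. Its entries are algebraically independent over $F$. This is immediate in the unnormalized case. In the normalized case, the rows of $P$ sum to one, so every $\phi(s_{ij})$ lies in $F(P',Z_1,\dots,Z_n)$. This forces $\operatorname{trdeg}_FF(P')\ge nm-n$.

The matrix $P'\otimes I_h$ is a submatrix of $D\mathcal A^\phi(x)$. Lemma 6 now gives $\mathrm R(\langle n,m-1,h\rangle)\le w$. □

For the query–key product, we use a statement about general functions of the score matrix.

**Proposition 11** (Functions of the scores). *Let $f(Q,K)=G(QK^\top)$ near a given point $(Q,K)$. Suppose that $f$ and $G$ are sums of outputs of smooth circuits of sizes $s$ and $s_G$, near $(Q,K)$ and $QK^\top$ respectively. Let $F\subseteq\mathbb R$ be a field containing the entries of $Q$ and $K$, and put $W=\nabla G(QK^\top)\in\mathbb R^{n\times m}$. Then*

$$\mathrm R(\langle n,m,d\rangle)\le8s+8s_G+\big(nm-\operatorname{trdeg}_FF(W)\big)d.$$

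*Proof.* The second derivative of $f$ in the directions $(X,0)$ and $(0,Y)$ is

$$\langle X,WY\rangle+\nabla^2G\,[XK^\top,\ QY^\top].$$

The query–key block of $\nabla^2f$ is therefore

$$W\otimes I_d+A^\top(\nabla^2G)B,$$

where $A$ and $B$ are the matrices of $X\mapsto XK^\top$ and $Y\mapsto QY^\top$. Both have entries in $F$, so both cost zero. Equation (3) and Lemma 5(2) give $\mathsf L_F(W\otimes I_d)\le8s+8s_G$. Apply Lemma 6. □

*Proof of Theorem 1.* Theorem 2 gives $\mathrm R(\langle n,m-1,h\rangle)\le2s$. Since $m\le2(m-1)$,

$$nm\le\mathrm R(\langle n,m,h\rangle)\le4s. \tag{7}$$

Let $v$ be the first column of $V$, and let $y=Pv$. We next show that

$$nd\le2s. \tag{8}$$

For $d=1$, this follows from (7) and $m\ge2$. For $d\ge2$, it is enough to show that every $Q_{il}$ feeds a gate. Suppose that one does not. The output $y_i$ depends on $v$, so it is not the node $Q_{il}$ and must be independent of $Q_{il}$. The same then holds for $P_{ij}=\partial y_i/\partial v_j$.

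Pass to an open subset where $\phi(s_{i1})$, $\phi(s_{i2})$, $\phi'(s_{i1})$ and all coordinates of $q_i$ are nonzero. The logarithmic derivative of $P_{i1}/P_{i2}$ with respect to $Q_{il}$ vanishes, so

$$K_{1l}\frac{\phi'(s_{i1})}{\phi(s_{i1})}=K_{2l}\frac{\phi'(s_{i2})}{\phi(s_{i2})}.$$

Move $k_1$ orthogonally to $q_i$ in a direction with nonzero $l$th coordinate. This changes the left side and fixes the right side, a contradiction. Hence (8) holds.

For fixed $v$, regard $G=\sum_i y_i$ as a function of $nm$ independent scores. With $\phi$ as a gate, the $y_i$ have a smooth circuit of size $s_G\le4nm$. The gradient of $G$ is

$$W_{ij}=\phi'(s_{ij})\,\frac{v_j-y_i}{Z_i}\quad\text{(normalized)},\qquad W_{ij}=\phi'(s_{ij})\,v_j\quad\text{(unnormalized)}.$$

The analytic function $v_j-y_i$ is not identically zero on $U$, since its derivative in $v_{j'}$ is $-P_{ij'}$ for $j'\ne j$. Apply Theorem 7 and Lemma 10 to $\psi=\phi'$. We obtain an $x\in U$ at which all $v_j$ and $v_j-y_i$ are nonzero and the numbers $\phi'(s_{ij})$ are algebraically independent over $F=\mathbb Q(x)$.

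These $nm$ numbers lie in $F(W,y_1,\dots,y_n,Z_1,\dots,Z_n)$. Therefore $\operatorname{trdeg}_FF(W)\ge nm-2n$. Hardwire $V$ at its value in $x$. Proposition 11, (7) and (8) give

$$\mathrm R(\langle n,m,d\rangle)\le8s+32nm+2nd\le140s.$$

Together with (7) and the symmetry of rank, this proves the theorem. □

*Proof of Corollary 3.* The lower bounds follow from Theorems 1 and 2, equation (2), and $\mathrm R(\langle N,N,h\rangle)\le2\,\mathrm R(\langle N,N-1,h\rangle)$. For the upper bounds, compute $QK^\top$ and $PV$ by fast rectangular multiplication. Passing from the scores to $P$ takes $O(N^2)$ gates. □

## 6 Non-Arithmetic Gate Complexity

We now make $+,-,\times,/$ free and count the remaining gates. Let $S(z)$ be an $n\times m$ matrix of real rational functions. Following Anonymous (2027), let $\tau(S)$ be the dimension over $\mathbb Q$ of the span of the differences $s_{ij}-s_{i1}$ modulo constants. Theorem 10 of that paper shows that the minimum number of exp/log gates in an eAC for $\mathrm{softmax}(S(z))v$ is $\tau(S)$. We determine the largest factor that other gates can save.

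**Theorem 12** (Optimal constant for general gates). *Fix $\kappa\ge1$.*

1. *Suppose a Lipschitz circuit computes $\mathrm{softmax}(S(z))v$ on a nonempty open set of inputs $(z,v)$. If its non-arithmetic gates have fan-in at most $\kappa$, there are at least $\tau(S)/(\kappa+1)$ of them.*
2. *Whenever $\kappa+1$ divides $m$, there is a linear score family with $\tau(S)=n(m-1)$ and a globally correct circuit with at most*
$$\frac{nm}{\kappa+1}+n+m$$
*non-arithmetic gates, all analytic and of fan-in at most $\kappa$.*

*Proof.* (1) Let there be $r$ non-arithmetic gates, and let $F_0$ be the field generated by the circuit's constants. Choose $\tau(S)$ differences $s_{ij}-s_{i1}$ that are $\mathbb Q$-linearly independent modulo constants. By Lemmas 9 and 10, at almost every $x=(z,v)$ their exponentials are algebraically independent over $F=F_0(x)$. These exponentials are ratios $P_{ij}/P_{i1}$ of Jacobian entries.

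Choose such an $x$ at which the construction of Lemma 5(1) applies. At arithmetic gates, use the usual partial derivatives as labels. Adjoin to $F$ the value and the incoming labels of each non-arithmetic gate, which is at most $(\kappa+1)r$ numbers. By induction over the gates, the resulting field contains all node values and labels, and hence all Jacobian entries. Thus $(\kappa+1)r\ge\tau(S)$.

(2) Let $s_{ij}=\alpha_jz_i$, where the real constants $\alpha_j$ are $\mathbb Q$-linearly independent. Then $\tau(S)=n(m-1)$. We may assume that all values are positive: add $1+\sum_jv_j^2$ to each value, and subtract it from each output.

Split the columns into groups of size $\kappa+1$. Index one group by $0,\dots,\kappa$, and compute

$$u=\frac{\ln(v_1/v_0)}{\alpha_1-\alpha_0},\qquad \gamma=v_0e^{-\alpha_0u},\qquad w_j=\frac{v_je^{-\alpha_ju}}{\gamma}\quad(2\le j\le\kappa).$$

This takes $\kappa+1$ unary gates per group, or $m$ in total, shared by all rows. Note that $\gamma$ also equals $v_1e^{-\alpha_1u}$. Define the gate

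$$\Gamma(t,w_2,\dots,w_\kappa)=e^{\alpha_0t}+e^{\alpha_1t}+\sum_{j=2}^\kappa w_je^{\alpha_jt}.$$

It has fan-in $\kappa$ and satisfies

$$\gamma\,\Gamma(z_i+u,w_2,\dots,w_\kappa)=\sum_{j=0}^\kappa v_je^{\alpha_jz_i}.$$

All numerators therefore take $nm/(\kappa+1)$ further gates. Each of the $n$ denominators is one unary analytic function of $z_i$. □

## 7 Extensions and the Scope of the Lower Bounds

**Fully tied attention and a single output.** The span argument of Anonymous (2027) differentiates with respect to values that are independent of the scores. Our argument also works without such values.

**Corollary 13.** *Let $N\ge6$ and $1\le d\le N$. On every nonempty open set:*

1. *A Lipschitz circuit for $X\mapsto\mathrm{softmax}(XX^\top)X$, with $X\in\mathbb R^{N\times d}$, has $\Omega(\mathrm R(\langle N,d,N\rangle))$ wires.*
2. *A smooth circuit for the scalar $\sum_i\ln\sum_je^{\langle q_i,k_j\rangle}$, with $Q,K\in\mathbb R^{N\times d}$, has size $\Omega(\mathrm R(\langle N,d,N\rangle))$.*

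The proof is in Appendix B.

**Piecewise smooth gates.** Theorem 1 also covers comparisons, ReLU and floor, in the spirit of Lin & Myrisiotis (2026). Suppose each gate's domain is a countable union of pieces, and on each piece the gate agrees with a $C^2$ function defined on an open superset. By Baire's theorem, one choice of pieces is used on a set of inputs that is dense in some ball. Replace the gates by the corresponding $C^2$ functions. The new circuit is defined on an open set containing those inputs. By continuity, it computes attention on a nonempty open set.

**Scope and open directions.** Some hypothesis on the kernel is necessary: for $\phi(t)=t$ and $h=1$, reassociating the product gives size $O((n+m)d)$. The condition $d\ge2$ is also necessary for general kernels. For $d=h=1$ and positive queries and keys, the kernel $t^{\sqrt2}$ factors, giving size $O(n+m)$.

All results concern exact real computation. They compare attention with tensor rank and give no new bound on $\omega$ itself. We do not know whether Theorem 1 holds for Lipschitz gates when $d$ is much larger than $h$, or for transcendental kernels with algebraic derivative, such as arctan. The example in Theorem 12 has fixed keys, and the optimal non-arithmetic count for variable keys remains open.

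## 8 Conclusion

At polynomial widths, standard evaluation of exact softmax attention has the optimal exponent among all circuits of binary $C^2$ gates. The same is true for every analytic kernel with transcendental derivative. At a generic input, the kernel values are algebraically independent over the field of input coordinates. A circuit's first two derivatives must then apply nearly generic matrices to many vectors, and this has the cost of matrix multiplication.

## Reproducibility Statement

The paper contains no experiments. Apart from the textbook facts invoked above, all proofs appear in Sections 3–7 and Appendices A and B.

## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been independently reviewed or formally verified.

## A Proofs of the Classical Lemmas

### A.1 Separate rationality

Write $H=H(x,y)$. For each fixed real $x$ in the rectangle's range, the vector

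$$f_x(y)=\big(x^r,\ x^rH(x,y)\big)_{0\le r\le D}$$

lies in $\mathbb R(y)^{2D+2}$. For each fixed real $y$, rationality in $x$ places all the vectors $f_x(y)$ in one hyperplane. The determinant of any $2D+2$ of the $f_x$ therefore vanishes identically in $y$.

Hence the $f_x$ span a proper subspace over $\mathbb R(y)$, and some nonzero vector over $\mathbb R[y]$ is orthogonal to all of them. This gives $BH=A$ for polynomials $A,B\in\mathbb R[x,y]$ that are not both zero. Necessarily $B\ne0$. By continuity, we may cancel common factors.

If $B$ vanished on a segment in the rectangle, so would $A$, and the equation of that line would divide both. Thus $A/B$ restricts to a rational function on every segment. This proves Lemma 8. □

### A.2 Exponentials of rational functions

Distinct monomials in the $e^{p_l}$ are exponentials of rational functions whose pairwise differences are nonconstant. Suppose these monomials are linearly dependent over $\mathbb R(x)$. Divide a shortest relation by one of its terms to obtain

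$$1+\sum_jc_je^{g_j}=0,$$

where the sum is nonempty, the $c_j$ are nonzero rational functions, and the $g_j$ are nonconstant rational functions. Each partial derivative of this identity is a shorter relation, so all its coefficients vanish. Hence each $c_je^{g_j}$ is constant, and $e^{g_j}$ is rational.

Restrict to a generic line, on which $g_j$ is still nonconstant. Then $g_j$ has a pole on the Riemann sphere, where $e^{g_j}$ has an essential singularity. This contradiction proves Lemma 9. □

## B Proof of Corollary 13

### B.1 Fully tied attention

Let the circuit have $w$ wires. Put $P=\mathrm{softmax}(XX^\top)$, $Y=PX$ and $r=\lfloor N/2\rfloor$. Let $P^\circ$ be the block of $P$ with $i\le r<j$.

Apply Theorem 7 and Lemma 10 with the first $r$ rows of $X$ as queries and the others as keys. The exponentials of the scores in this block lie in the field generated by $P^\circ$ and $Z_1,\dots,Z_r$. So for almost every $X$, with $F=\mathbb Q(X)$,

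$$\operatorname{trdeg}_FF(P^\circ)\ge r(N-r)-r.$$

For $i\ne j$,

$$\frac{\partial Y_{i1}}{\partial X_{j1}}=P_{ij}\big(1+(X_{j1}-Y_{i1})X_{i1}\big).$$

The second factor is analytic on all of $\mathbb R^{N\times d}$ and equals $1$ at $X=0$, so it is nonzero almost everywhere. At almost every point, $P^\circ$ thus has entries in the field generated over $F$ by the Jacobian and $Y_{11},\dots,Y_{r1}$. Equation (4) and Lemma 5 give

$$w\ge r(N-r-2)=\Omega(N^2).$$

The Jacobian sends $\dot X$ to $P\dot X+\dot PX$. The second term is a composition of three maps: $\dot X\mapsto\dot XX^\top+X\dot X^\top$, the Jacobian of row-wise softmax, and right multiplication by $X$. The first and third have entries in $F$. The second costs $O(N^2)$ by the $C^1$ case of Lemma 5(1). Therefore $\mathsf L_F(P^\circ\otimes I_d)\le w+O(N^2)$, and Lemma 6 gives

$$\mathrm R(\langle r,N-r,d\rangle)\le w+O(N^2)+rd=O(w).$$

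Finally, $N\le3r$ and $N\le2(N-r)$, so $\mathrm R(\langle N,N,d\rangle)\le6\,\mathrm R(\langle r,N-r,d\rangle)$. □

### B.2 A single scalar output

Let a smooth circuit of size $s$ compute $f=G(QK^\top)$, where $G(S)=\sum_i\ln\sum_je^{s_{ij}}$. Then $\nabla G=P$, and $G$ has a smooth circuit of size $O(N^2)$. As in the proof of Theorem 2, $\operatorname{trdeg}_FF(P)\ge N^2-N$ at almost every point, where $F=\mathbb Q(Q,K)$.

Put $\bar k_i=\sum_jP_{ij}K_{j1}$. Then

$$\frac{\partial^2f}{\partial Q_{i1}\,\partial K_{j1}}=P_{ij}\big(1+(K_{j1}-\bar k_i)Q_{i1}\big).$$

The second factor is again nonzero almost everywhere. Thus $P$ has entries in the field generated over $F$ by the Hessian and the $N$ numbers $\bar k_i$. Equation (4) and Lemma 5(2) give $8s\ge N^2-2N$. Proposition 11 now yields

$$\mathrm R(\langle N,N,d\rangle)\le8s+O(N^2)+Nd=O(s).\qquad\square$$
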